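\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\LK}{\mathbf{LK}}
\newcommand{\LKID}{\mathsf{LKID}}
\newcommand{\CLKID}{\mathsf{CLKID}^{\omega}}
\newcommand{\Seq}{\mathit{Seq}}
\newcommand{\pdef}{\mathit{pdef}}
\newcommand{\rdef}{\mathit{def}_{\Sigma}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Replay}{\mathsf{Replay}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\title{Proof Schemata, Bounded Width and Cyclic Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proof schemata describe infinite sequences of proofs by recursion. Leitsch, Loli\'c and Mahler introduced schemata based on point transition systems, where any Noetherian ordering may justify the recursion. They extracted Herbrand systems from schemata without quantified cuts, translated a restricted class of cyclic proofs, and gave a schema for a statement unprovable in $\LKID$. We determine exactly what these schemata prove: a sequent has a proof schema if and only if its numerical instances have proofs of uniformly bounded width, with numerals counted as single symbols. After adding finitely many recursive definitions that depend only on the signature, every skolemized prenex sequent with valid instances has a schema with quantifier-free cuts. In this extension, every computable family of Herbrand sequents is generated by a Herbrand system, up to a coding of terms. This applies to cyclic proofs with arbitrary cuts, quantifier inferences and inductive definitions, provided that inductive predicates occur only positively in the end-sequent, apart from the guards of the parameters. Without added definitions, cut-elimination fails for schemata, and schemata are incomparable with both $\LKID$ and $\CLKID$, even on sequents with valid instances.
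\end{abstract}

\section{Introduction}

Much of the mathematical content of a first-order proof lies in the terms with which it instantiates quantifiers. Herbrand's theorem isolates these terms in a finite quantifier-free sequent. For a proof by induction one such sequent is usually not enough. Each numerical instance of the theorem may need its own, and the task becomes to describe the whole family by finite means.

Proof schemata give such descriptions. Leitsch, Peltier and Weller~\cite{LPW} developed cut-elimination by resolution for primitive recursive schemata with one parameter. Cerna, Leitsch and Loli\'c~\cite{CLL} used point transition systems to obtain more general recursions in resolution refutations. The strength of schemata has mainly been studied through simulations. A simulation of primitive recursive arithmetic is given in~\cite{LLM25}. Cerna and Loli\'c~\cite{CL} reach Peano arithmetic in a different formalism, where some parameters may serve as eigenvariables.

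Cyclic proofs are another representation of inductive arguments. The system $\CLKID$ of Brotherston and Simpson~\cite{BS} contains the system $\LKID$ with explicit induction, and the 2-Hydra statement of Berardi and Tatsuta~\cite{BT} separates the two. Afshari, Enqvist and Leigh~\cite{AEL} extract Herbrand expansions from cyclic proofs of generalized $\Sigma_1$-sequents by means of higher-order recursion schemes.

The work closest to ours is that of Leitsch, Loli\'c and Mahler~\cite{LLM}. They base $\LK$-schemata on point transition systems and compute Herbrand systems for skolemized schemata without quantified cuts. They translate cyclic proofs whose inductive definitions have the form of recursive definitions and whose induction variables are never strongly quantified. They also give a schema for 2-Hydra and conclude that schemata go beyond $\LKID$. They leave open how to treat more general cyclic proofs, possibly by extending the theory, and whether the Herbrand information of a cyclic proof can always be recovered through a schema.

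In this paper we characterize provability in their formalism. A sequent has a schema exactly if its instances have proofs in which all sequents are of bounded size. Finitely many recursive definitions remove this limitation: once they are added, validity of the instances of a skolemized prenex sequent is sufficient, as well as necessary, for a schema with quantifier-free cuts. No restriction on the inferences of a cyclic proof then remains. We also show that some extension is unavoidable, already for a theorem of $\LKID$.

The positive results have two limitations. They use the freedom, granted in~\cite{LLM}, to choose any Noetherian ordering; our orderings come from computable ranking functions and need not be lexicographic. Also, a cyclic proof is used only to guarantee termination of the schema, and its shape is not preserved.

Several ingredients have earlier sources. Our notion of width is modelled on resolution width~\cite{BW}. Generating the proofs of all instances by search is familiar from the recursive $\omega$-rule~\cite{Sh}, and machines that halt from every configuration are constructed in~\cite{KS}. One of our defined predicates plays the role of Tseitin's extension variables~\cite{Ts}. The combinatorial part of the lower bound adapts the argument of Bonet and Galesi~\cite{BG} for the ordering principle, in the adversary style of~\cite{AD}. Model completions have been used to remove quantifiers in verification~\cite{CGGMR}; here we use one to handle quantified cuts.

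Section~\ref{sec.schemata} recalls proof schemata and proves the characterization by width. Section~\ref{sec.herbrand} proves completeness up to recursive definitions. Section~\ref{sec.cyclic} applies this to cyclic proofs and shows that schemata prove Horn sequents beyond $\CLKID$. Section~\ref{sec.order} presents a theorem of $\LKID$ with valid instances and no schema, and derives the failure of cut-elimination.

\section{Proof Schemata}\label{sec.schemata}

We use $\LK$ on multisets, with multiplicative binary rules. The rules $\forall_l,\exists_r$ are \emph{weak}, and $\forall_r,\exists_l$ are \emph{strong}. The sequent $S\circ S'$ is obtained by joining the antecedents and the succedents of $S$ and $S'$. For a set of formulas $\Gamma$ we abbreviate $(\Gamma\vdash)\circ S$ by $\Gamma\circ S$.

\subsection{$\LK$-Schemata}

Every signature contains the \emph{arithmetic symbols} $0,s,p,=,<,>,\le,\ge$, where $p$ is the predecessor. The numeral $s^i(0)$ is written $\bar\imath$. In addition to free and bound variables there are \emph{parameters}. The set $T_0$ consists of the terms built from parameters and $0,s,p$. An \emph{arithmetic atom} compares two terms of $T_0$, and an \emph{arithmetic sequent} consists of such atoms.

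A \emph{condition} is a Boolean combination of arithmetic atoms, interpreted in $\N$. In~\cite{LLM} conditions do not contain $p$. This makes no difference, since $p$ can be removed by distinguishing finitely many small values of each parameter. A \emph{parameter substitution} replaces parameters by terms of $T_0$.

\begin{definition}[proof schema, \cite{LLM}]\label{def.schema}
A \emph{proof schema} has finitely many proof symbols, among them a main symbol $\rho_0$. Each symbol $\rho$ has a tuple of parameters, a sequent $\Seq(\rho)$ with exactly these parameters, and a definition
\[
\{C_1\colon\xi_1,\ \ldots,\ C_l\colon\xi_l\}
\]
in these parameters. The conditions $C_i$ form a partition. Each $\xi_i$ is an $\LK$-derivation of $\Seq(\rho)$ in which no parameter is an eigenvariable. Each of its leaves is
\begin{itemize}
\item an atomic sequent valid in first-order logic with equality,
\item an arithmetic sequent that is true in $\N$ whenever $C_i$ is, or
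\item a \emph{call} $\Seq(\rho')\theta$, where $\theta$ is a parameter substitution.
\end{itemize}
The calls and their conditions form a point transition system, which must be \emph{canonic}. This means that there is a Noetherian ordering on tuples of numbers such that every call from $\rho$ to $\rho'$ decreases the parameter values whenever its condition holds, unless $\rho$ is unreachable from $\rho'$. We speak of a schema \emph{for} $\Seq(\rho_0)$.
\end{definition}

End-sequents $S$ are assumed to have a nonempty tuple $\vec n$ of parameters and no other free variables. For any values of the parameters, unfolding the calls terminates with a proof. As in~\cite{LLM}, closed terms of $T_0$ are identified with their values in this process. The next definitions make that convention explicit.

\subsection{Proofs of Bounded Width}

\begin{definition}[size and instance]
A \emph{block} of an expression $E$ is a maximal subterm occurrence belonging to $T_0$. The \emph{size} of $E$ is its number of symbols, with each block counted as one. Given values $\vec a$ for the parameters, the \emph{instance} $E(\vec a)$ arises by replacing every block with the numeral of its value. For parameter-free $E$ this operation is called \emph{evaluation}. An expression is \emph{ground} if all its blocks are numerals.
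\end{definition}

\begin{example}
The blocks of $\forall x\,P(s(x),f(p(n)),\bar 7)$ are $p(n)$ and $\bar 7$. Its instance at $n=3$ is $\forall x\,P(s(x),f(\bar 2),\bar 7)$. All instances have the same size.
\end{example}

The \emph{basic axioms} are $A\vdash A$ for atomic $A$, the sequents $\vdash t=t$, and
\[
\vec t=\vec u\ \vdash f(\vec t)=f(\vec u),\qquad\qquad \vec t=\vec u,\ P(\vec t)\vdash P(\vec u),
\]
where $P$ may be equality. Every atomic sequent valid in first-order logic with equality follows from basic axioms by structural rules with atomic cuts~\cite{Ta}.

\begin{definition}[width]
A \emph{ground proof} is an $\LK$-proof consisting of ground sequents, where the auxiliary formula of a weak quantifier inference is evaluated. Its leaves are evaluated basic axioms and true arithmetic sequents. Its \emph{width} is the largest size of a sequent in it. A sequent $S$ has \emph{bounded width} if there are a number $k$ and a finite signature over which every $S(\vec a)$ has a ground proof of width at most $k$.
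\end{definition}

An \emph{$\N$-structure} is a structure whose arithmetic reduct has $\N$ as a substructure. A parameter-free sequent is \emph{valid} if it holds in all $\N$-structures. Ground proofs have valid end-sequents.

We want to turn a family of proofs of bounded width into a schema. The difficulty is that every proof symbol must denote a proof for \emph{all} values of its parameters. This includes values that never arise from the main symbol, and the language may be unable to exclude them. We therefore add the end-sequent to every auxiliary sequent. When the parameter values turn out to be meaningless, it is then a correct inference to start the whole proof again.

\begin{lemma}\label{lem.replay}
Let $\vec a\mapsto\pi_{\vec a}$ be a computable family of ground proofs of $S(\vec a)$, of width at most $k$, over a fixed finite signature. Then $S$ has a proof schema with the following properties.
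\begin{enumerate}
\item At $\vec a$ it unfolds to $\pi_{\vec a}$, up to renaming of variables, side formulas, weakenings, contractions and atomic cuts against axioms.
\item Its ordering is induced by a computable ranking function into $\N$.
\item If all cuts in the $\pi_{\vec a}$ are quantifier-free, then so are all its cuts. If moreover $S$ is prenex with only weak quantifiers, then so are all its sequents.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Moves.}
An inference of $\pi_{\vec a}$ involves at most $3k$ variables. Going upwards from the root, rename each subproof by a permutation of variables that fixes those of its end-sequent. In this way we can effectively arrange that all variables come from one finite set. From now on we use only these variables and the given signature.

Take new parameters $\vec m=m_1,\ldots,m_k$ and $\vec r=r_1,\ldots,r_k$. The \emph{skeleton} of a sequent of size at most $k$, written as a list, arises by replacing its blocks from left to right with $m_1,m_2,\ldots$\,. There are finitely many skeletons. Every such sequent is literally $\tau\theta$ for its skeleton $\tau$ and a parameter substitution $\theta$. In particular, write $S=\tau_0\theta_0$.

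A \emph{move} for a skeleton $\tau$ consists of a condition and a derivation of $\tau$, under that condition, from at most two premises $\tau_j\theta_j$. We admit three kinds.
\begin{itemize}
\item A single $\LK$-inference with conclusion $\tau$ and premises of size at most $k$. The cut formula or instantiating term, if there is one, has size at most $k$, and its blocks are parameters from $\vec r$. The condition is $\top$.
\item Let $\tau\theta$ be a basic axiom in which the blocks of the inserted atom $A$, or of the inserted terms, are parameters from $\vec r$. The condition is the conjunction of the equations $m_i=m_i\theta$ for $m_i$ in $\tau$. Adding these equations to the antecedent of $\tau$ gives an atomic sequent valid with equality. Cuts with the arithmetic axioms $\vdash m_i=m_i\theta$ then give $\tau$. There are no premises.
\item If $\tau$ is arithmetic, it is taken as an axiom under the condition that it is true.
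\end{itemize}
There are finitely many moves. Every inference or leaf of $\pi_{\vec a}$ with sequent $\tau(\vec v)$ is reproduced by a move for $\tau$ and some values $\vec w$ for $\vec r$. That is, the condition holds at $\vec v,\vec w$, and the premises in $\pi_{\vec a}$ are the sequents $(\tau_j\theta_j)(\vec v,\vec w)$.

Code the resulting tree of moves and values $\vec w$ by a number $c_{\vec a}>0$. We use a standard coding, so that immediate subtrees have smaller codes and the decoding functions are primitive recursive. Since $c_{\vec a}$ is computable from $\vec a$, Kleene's normal form theorem gives a primitive recursive function $h$ such that $h(\vec a,b)\in\{0,c_{\vec a}\}$ for all $b$, and $h(\vec a,b)=c_{\vec a}$ for all large $b$.

\medskip\noindent
\emph{Step 2: A register program.}
The program has a routine $\Search$ and a routine $\Replay_\tau$ for each skeleton $\tau$.
\begin{description}
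\item[$\Search$:] Compute $d:=h(\vec n,b)$. If $d=0$, set $b:=s(b)$ and go to $\Search$. Otherwise set $c:=d$ and $\vec m:=\vec m\theta_0$, and go to $\Replay_{\tau_0}$.
\item[$\Replay_\tau$:] Compute from $c$ a move number $u$, values $\vec r$, and subtree codes $c_1,c_2$. Test whether $u$ denotes a move for $\tau$, its condition holds, and $c_j<c$ for each of its premises $\tau_j\theta_j$. If so, open one branch for each premise; on branch $j$ set $\vec m:=\vec m\theta_j$ and $c:=c_j$, and go to $\Replay_{\tau_j}$. If not, go to $\Search$.
\end{description}
Implement the two kinds of computation by loop programs~\cite{MR} that initialize their working registers and do not write to $\vec n,b,c,\vec m$. Expand them into assignments of terms of $T_0$ and zero tests, giving each loop a private counter that its body does not change. By induction on its structure, such a program reaches its exit from every instruction and with all register contents. When started at its entry, it computes the right result. The final case distinction of each routine counts as one instruction.

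\medskip\noindent
\emph{Step 3: The schema.}
Number the instructions from $1$. Let $\vec z$ list all registers, regarded as parameters, and let $q$ be another parameter. Instruction $i$ receives a proof symbol $\rho_i(q,\vec z)$ with
\[
\Seq(\rho_i)\ =\ (q=\bar\imath,\ \vec z=\vec z\ \vdash)\circ S\circ\tau^i .
\]
Here $\tau^i=\tau$ for instructions of $\Replay_\tau$, and $\tau^i$ is empty for instructions of $\Search$. The equations $\vec z=\vec z$ only ensure that all parameters occur.

Under the condition $q\ne\bar\imath$, this sequent follows by weakening from the arithmetic axiom $q=\bar\imath\vdash$. Under $q=\bar\imath$ we distinguish the cases of instruction $i$. A jump to instruction $j$ becomes a call $\Seq(\rho_j)\theta$, where $\theta$ performs the assignments and sets $q$ to $\bar\jmath$. Cuts with reflexivity axioms remove the equations from the called sequent. As $\vec n$ is never changed, $S\circ(\tau^j\theta)$ remains. From these sequents we obtain $S\circ\tau^i$ as follows.
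\begin{itemize}
\item Within a computation, and from $\Search$ to $\Search$, the sequents coincide.
\item From $\Search$ to $\Replay_{\tau_0}$, the called sequent is $S\circ S$, and we contract.
\item From $\Replay_\tau$ to $\Search$, the called sequent is $S$, and we weaken.
\item For a move, we use its derivation with $S$ as side formulas. We contract the two copies of $S$ if there are two premises, and introduce $S$ by weakening if there is none. Eigenvariable conditions are preserved because $S$ has no free variables other than parameters.
\end{itemize}
Weakening now gives $\Seq(\rho_i)$. The main symbol $\rho_0(\vec n)$ derives $S$ in the same way from a call to the entry of $\Search$, with all other registers set to $0$.

\medskip\noindent
\emph{Step 4: Termination.}
Start at the entry of $\Search$ with $\vec n=\vec a$ and arbitrary other registers. After finitely many rounds $d=c_{\vec a}$. The program then follows $\pi_{\vec a}$, passes every test, and terminates on all branches. This also proves property~1.

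Next start anywhere in a routine $\Replay_\tau$, with arbitrary registers. The computation reaches its exit without changing $c$. Each branch then ends, or goes to the entry of $\Search$, or enters a routine $\Replay_{\tau'}$ with a smaller $c$. By induction on $c$, the computation tree is finite. Finally, a start anywhere in $\Search$ leads to one of these two situations.

Let the rank of a tuple $(i,\vec v)$ be the height of the computation tree from instruction $i$ with registers $\vec v$, and let it be $0$ if there is no such instruction. This function is computable. A symbol $\rho_i$ with $i>0$ makes calls only when $q=i$, and it passes $q=j$ to $\rho_j$. Hence each of its calls decreases the rank. Since $\rho_0$ is never called, the system is canonic and property~2 holds.

For property~3, omit the moves with quantified cuts and keep only the skeletons reachable from $\tau_0$. The remaining moves lead from prenex sequents with only weak quantifiers to premises of the same kind.
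\end{proof}

\begin{theorem}\label{thm.width}
A sequent has a proof schema if and only if it has bounded width. The equivalence also holds when cuts are required to be quantifier-free on both sides.
\end{theorem}

\begin{proof}
Given a schema, derive its logically valid leaves from basic axioms. Every unfolding is now a ground proof whose sequents are instances of finitely many fixed sequents. Taking instances preserves size, so the width is bounded.

Conversely, fix a signature and a bound $k$ for the width. Let $\pi_{\vec a}$ be the first ground proof of $S(\vec a)$ of width at most $k$ in an effective enumeration, with quantifier-free cuts in the second case. This family is computable, and Lemma~\ref{lem.replay} applies.
\end{proof}

\section{Herbrand Systems}\label{sec.herbrand}

In this section $S$ is \emph{skolemized prenex}: its antecedent formulas have the form $\forall\vec x\,A$ and its succedent formulas the form $\exists\vec x\,A$, with $A$ quantifier-free and $\vec x$ possibly empty. A \emph{Herbrand sequent} of $S(\vec a)$ is a valid sequent obtained by replacing each quantified formula with finitely many substitution instances $A\{\vec x\leftarrow\vec t\}$, for closed terms $\vec t$ of the signature. We regard the substitutions as part of the data. By Herbrand's theorem and compactness, one exists exactly if $S(\vec a)$ is valid.

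For a schema with quantifier-free cuts and skolemized prenex sequents, Leitsch, Loli\'c and Mahler construct a \emph{Herbrand system}. It assigns to each quantified formula of the end-sequent a recursively defined set of substitutions. At any parameter values, it yields exactly the substitutions with which that formula is instantiated in the unfolded proof~\cite[Theorem~3.1]{LLM}.

We first describe a convenient way to obtain proofs of bounded width.

\begin{definition}[chain]
A \emph{step} for $S$ is a rule $F_1,\ldots,F_l\,/\,F_0$ between quantifier-free formulas, with parameters but no variables, of one of two kinds.
\begin{itemize}
\item In a \emph{logical step}, $F_0$ follows from $F_1,\ldots,F_l$ in first-order logic with equality.
\item In an \emph{instantiation step}, $l=0$. The formula $F_0$ is $A\{\vec x\leftarrow\vec t\}$ for an antecedent formula $\forall\vec x\,A$ of $S$, or $\neg A\{\vec x\leftarrow\vec t\}$ for a succedent formula $\exists\vec x\,A$.
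\end{itemize}
A \emph{chain} for $S(\vec a)$ is a finite sequence of ground formulas ending in $\neg\,0=0$. Each member is a true arithmetic literal, or follows from earlier members by an instance of a step in which $\vec n$ has the value $\vec a$.
\end{definition}

\begin{lemma}\label{lem.chain}
Suppose that chains for all $S(\vec a)$, using one finite set of steps, can be computed from $\vec a$. Then $S$ has a schema with quantifier-free cuts whose Herbrand system yields at $\vec a$ exactly the substitutions used in the instantiation steps of the chain.
\end{lemma}

\begin{proof}
For each step fix a proof of $S\circ(F_1,\ldots,F_l\vdash F_0)$. For a logical step, weaken a quantifier-free proof. For an instantiation step, prove $G\vdash G$ for $G=A\{\vec x\leftarrow\vec t\}$, and apply weak quantifier inferences, $\neg_r$ if needed, and weakenings.

Following the chain, prove $S(\vec a)\circ(\vdash F)$ for each member $F$. For a true literal this is immediate. Otherwise take an instance of one of the fixed proofs, cut it with the $l$ proofs already obtained, and contract the copies of $S(\vec a)$. The sizes of the new sequents depend only on the step. Members that are never used are attached to the final proof one at a time, by a weakening, a cut and contractions. A last cut removes $\neg\,0=0$. The resulting proofs have bounded width and contain precisely the required instantiations. Apply Lemma~\ref{lem.replay}.
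\end{proof}

A Herbrand sequent can contain arbitrarily deep terms and arbitrarily many atoms. We introduce a function $e$ that gives short names to terms, and a predicate $W$ that gives short names to conjunctions of literals.

\begin{definition}[the definitions $\rdef$]
Let $\Sigma$ be a finite signature. Take new unary predicates $Z,W$, a new unary function $e$ and a new binary function $\langle\cdot,\cdot\rangle$. Put $[\,]=0$ and $[t_1,\ldots,t_l]=\langle t_1,[t_2,\ldots,t_l]\rangle$. Assign distinct positive numerals $\#f$ and $\#L$ to the function symbols $f$ of $\Sigma$ and to the expressions $L\in\{P,\neg P\}$, where $P$ is a predicate of $\Sigma$ or equality.

The set $\rdef$ consists of $Z(0)$, $W(0)$, $\langle0,0\rangle=0$, and the universal closures, in prenex form and with all variables restricted to $Z$, of
\begin{gather*}
Z(s(x)),\qquad \langle s(x),y\rangle=s(\langle x,s(y)\rangle),\qquad \langle 0,s(x)\rangle=s(\langle x,0\rangle),\\
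e([\#f,x_1,\ldots,x_l])=f(e(x_1),\ldots,e(x_l)),\\
W([\#L,y,x_1,\ldots,x_l])\leftrightarrow W(y)\land L(e(x_1),\ldots,e(x_l)).
\end{gather*}
\end{definition}

\begin{proposition}\label{prop.conservative}
Every $\N$-structure for $\Sigma$ can be expanded to a model of $\rdef$.
\end{proposition}

\begin{proof}
Interpret $Z$ by $\N$, and on $\N$ put $\langle i,j\rangle=(i+j)(i+j+1)/2+i$. This is Cantor's pairing function, and it satisfies the three equations. It is injective, $\langle i,j\rangle\ge\max(i,j)$, and $\langle i,j\rangle>j$ for $i>0$. Hence the lists on the left of the last two clauses denote pairwise distinct positive numbers, which exceed the entries $y,x_1,\ldots,x_l$. So these clauses and $W(0)$ define $e$ and $W$ by course-of-values recursion. All unspecified values are chosen arbitrarily.
\end{proof}

For a closed $\Sigma$-term $t=f(t_1,\ldots,t_l)$, let $\code t$ be the numeral for the value of $[\#f,\code{t_1},\ldots,\code{t_l}]$, and put $t^\circ=e(\code t)$. The term $t^\circ$ has size $2$, and $t$ can be read off from it.

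\begin{theorem}\label{thm.complete}
For a skolemized prenex sequent $S$ over a finite signature $\Sigma$, the following are equivalent.
\begin{enumerate}
\item Every instance $S(\vec a)$ is valid.
\item $\rdef\circ S$ has a proof schema.
\item $\rdef\circ S$ has a proof schema with quantifier-free cuts and a Herbrand system.
\end{enumerate}
Moreover, let $\vec a\mapsto H_{\vec a}$ be any computable family of Herbrand sequents of the $S(\vec a)$. The schema in~3 can be chosen so that, for each quantified formula of $S$, its Herbrand system yields at $\vec a$ exactly the substitutions $\{\vec x\leftarrow\vec t^{\,\circ}\}$ such that $\{\vec x\leftarrow\vec t\}$ belongs to that formula in $H_{\vec a}$.
\end{theorem}

\begin{proof}
Clearly 3 implies 2, and 2 implies 1 by Proposition~\ref{prop.conservative}. Under~1, a computable family $H_{\vec a}$ is obtained by search, since validity is recursively enumerable. It remains to prove the last assertion.

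We treat closed $\Sigma$-terms syntactically here, and write $E[\vec a,\vec t]$ for substitution without evaluation. By compactness there is a finite, propositionally unsatisfiable set $\Theta$ consisting of
\begin{itemize}
\item all formulas $A[\vec a,\vec t]$ of $H_{\vec a}$, negated if they lie in the succedent,
\item closed basic axioms, written as formulas, and
\item true closed arithmetic literals.
\end{itemize}
Such a set can be found by search. Let $F^\flat$ arise from $F$ by replacing each atom $P(t_1,\ldots,t_l)$ with $P(t_1^\circ,\ldots,t_l^\circ)$. Then $\Theta^\flat$ is propositionally unsatisfiable too. Its members are instances of finitely many formulas, independently of $\vec a$.

We construct a chain for $\rdef\circ S(\vec a)$ in three stages. Throughout, numerals are supplied as values of parameters, so that they do not increase the number of different steps.

\medskip\noindent
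\emph{Stage 1: Terms.}
Any required formula $Z(\bar\imath)$ is obtained by repeating the steps that lead from $Z(m)$ to $Z(s(m))$. Any true equation $\langle\bar\imath,\bar\jmath\rangle=\bar v$ is obtained by induction on $v$, since the definitions lead
\begin{align*}
&\text{from }\langle m_1,s(m_2)\rangle=m_3\text{ to }\langle s(m_1),m_2\rangle=s(m_3),\\
&\text{from }\langle m_1,0\rangle=m_3\text{ to }\langle0,s(m_1)\rangle=s(m_3).
\end{align*}
The lists in $\rdef$ have bounded length. Hence finitely many further steps give every required equation
\begin{equation}\label{eq.e}
f(t_1,\ldots,t_l)^\circ=f(t_1^\circ,\ldots,t_l^\circ).
\end{equation}
By induction on a closed term $t\in T_0$ with value $v$, we also obtain
\begin{equation}\label{eq.num}
t^\circ=\bar v .
\end{equation}
This uses the steps $e(m_1)=f(e(m_2)),\ e(m_2)=m_3\ /\ e(m_1)=f(m_3)$ for $f\in\{s,p\}$.

\medskip\noindent
\emph{Stage 2: The set $\Theta^\flat$.}
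If $F$ is a basic axiom, then $F^\flat$ is logically valid or follows from two equations~\eqref{eq.e}. If $F$ is an arithmetic literal, then $F^\flat$ follows from its evaluation and two equations~\eqref{eq.num}.

Now let $F$ be $A[\vec a,\vec t]$ or its negation. Use the instantiation step that replaces each $x_i$ with $e(m_i)$, giving $m_i$ the value $\code{t_i}$. For each subterm $u$ of $A$, equations~\eqref{eq.e} and~\eqref{eq.num} show that $u[\vec a,\vec t]^\circ$ equals the evaluation of $u[\vec a,\vec t^{\,\circ}]$. The steps needed depend only on $u$. One more logical step gives $F^\flat$. These are the only instantiations of formulas of $S$ in the chain.

\medskip\noindent
\emph{Stage 3: The propositional refutation.}
Let $B_1,\ldots,B_h$ be the atoms of $\Theta^\flat$. Consider the sequences $w=L_1\cdots L_j$ with $j\le h$ and $L_i\in\{B_i,\neg B_i\}$. Define numerals $c_w$ as follows. The empty sequence receives $0$. If $w'$ extends $w$ by the literal $L(t_1^\circ,\ldots,t_l^\circ)$, then $c_{w'}$ is the value of $[\#L,c_w,\code{t_1},\ldots,\code{t_l}]$. Stage~1 and the definition of $W$ give
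\begin{equation}\label{eq.W}
W(c_{w'})\leftrightarrow W(c_w)\land L(t_1^\circ,\ldots,t_l^\circ).
\end{equation}
By induction on the length of $w$, we derive $W(c_w)\to L_i$ for each literal $L_i$ of $w$.

If $w$ has length $h$, it falsifies some $F\in\Theta^\flat$. From $F$ and the implications for the boundedly many atoms of $F$, one logical step gives $\neg W(c_w)$. If $\neg W(c_{w'})$ has been derived for both extensions $w'$ of $w$, then the two formulas~\eqref{eq.W} give $\neg W(c_w)$. We arrive at $\neg W(0)$, which contradicts $W(0)$.

The chain is computable from $\vec a$, and its steps come from a finite set that depends only on $\Sigma$ and $S$. Lemma~\ref{lem.chain} finishes the proof.
\end{proof}

\begin{corollary}\label{cor.cut}
If a skolemized prenex sequent $S$ has a schema with arbitrary cuts, then $\rdef\circ S$ has a schema with quantifier-free cuts and a Herbrand system.
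\end{corollary}

\begin{proof}
The unfoldings of the given schema show that all instances of $S$ are valid.
\end{proof}

\section{From Cyclic Proofs to Herbrand Systems}\label{sec.cyclic}

An inductive definition set $\Phi$ is a finite set of productions, each deriving an atom with an inductive predicate from finitely many atoms. The predicate $N$ has the productions $N(0)$ and $N(x)\Rightarrow N(s(x))$. In a \emph{standard model}, the inductive predicates are the least relations closed under $\Phi$.

We need two results of Brotherston and Simpson~\cite{BS}. Every sequent provable in $\LKID$ is provable in $\CLKID$. Every sequent provable in $\CLKID$ is true in all standard models under all assignments. We read the free variables of the end-sequent of a cyclic proof as parameters.

\subsection{Cyclic Proofs with Arbitrary Inferences}

Following~\cite{LLM}, we call $\Phi$ \emph{of definition type} if, over $\N$, the productions of each predicate $P$ can be written as $C_i(\vec x)\land B_i(\vec x)\Rightarrow P(\vec x)$. Here the $C_i$ are pairwise disjoint conditions, and the $B_i$ are conjunctions of atoms without further variables. We call such a set \emph{terminating} if there is no infinite sequence of inductive atoms over $\N$ in which each atom is a premise of the production applicable to the preceding one.

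\begin{theorem}\label{thm.cyclic}
Let $\Gamma\vdash\Delta$ have a $\CLKID$-proof over $\Phi$, with arbitrary cuts and quantifier inferences. Assume one of the following.
\begin{enumerate}
\item Apart from antecedent formulas $N(n)$ for parameters $n$, inductive predicates occur only positively in $\Delta$ and only negatively in $\Gamma$. The set $\Phi$ is arbitrary, and $\pdef$ consists of the universal closures of its productions.
\item The only function symbols are $0,s,p$, the sequent $\Gamma\vdash\Delta$ has no strong quantifiers, and $\Phi$ is of definition type and terminating. The set $\pdef$ consists of the sentences $\forall\vec x\,(P(\vec x)\leftrightarrow\bigvee_i(C_i\land B_i))$.
\end{enumerate}
Let $S$ be a skolemized prenex form of $\pdef,\Gamma\vdash\Delta$, with signature $\Sigma$. Then $\rdef\circ S$ has a proof schema with quantifier-free cuts and a Herbrand system.
\end{theorem}

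\begin{proof}
Prenexing and skolemization preserve validity. By Theorem~\ref{thm.complete}, it suffices to show that no $\N$-structure falsifies an instance of $\pdef,\Gamma\vdash\Delta$. Suppose that one does.

In case~1, its inductive predicates are closed under $\Phi$. Replace them with the least closed relations. They can only shrink, and $N$ still holds of every numeral. By the polarity assumption, the instance of $\Gamma\vdash\Delta$ remains false.

In case~2, pass to the substructure $\N$. The sentences of $\pdef$, the instance of $\Gamma$, and the negated formulas of the instance of $\Delta$ are equivalent to universal sentences, so they remain true. By well-founded induction, the equivalences in $\pdef$ have only one solution over $\N$ once the ordinary predicates are fixed. This solution is therefore the least fixed point.

In both cases we have a standard model falsifying $\Gamma\vdash\Delta$, contrary to soundness.
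\end{proof}

Any translation into schemata must produce end-sequents with valid instances. Thus, up to skolemization and the addition of $\rdef$, Theorem~\ref{thm.complete} covers every end-sequent that any translation can reach. Some hypothesis like those of Theorem~\ref{thm.cyclic} is needed.

\begin{example}
The single production $Q(x)\Rightarrow Q(x)$ is of definition type but is not terminating. The sequent $Q(n)\vdash$ has a cyclic proof, consisting of a case split, a weakening and a substitution. The corresponding axioms $\pdef$ hold when $Q$ is true everywhere. Hence $\pdef,Q(n)\vdash$ has invalid instances and no schema. The translation in~\cite{LLM}, which admits nonterminating definitions, therefore also needs an additional hypothesis.
\end{example}

\subsection{Horn Sequents}

A \emph{Horn sequent} has the form $\Gamma\vdash A$ and contains no function symbols other than $0,s,p$. Each member of $\Gamma$ is $\forall\vec x\,(B_1\land\dots\land B_l\to B_0)$ with atoms $B_i$ and $l\ge0$. The formula $A$ is an atom, and the predicates of $A$ and of the heads $B_0$ are not arithmetic. The 2-Hydra sequent of~\cite{LLM} has this form once nested implications are combined. For Horn sequents no additional definitions are needed.

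\begin{theorem}\label{thm.horn}
A Horn sequent has a proof schema if and only if all its instances are valid, and then it has one with quantifier-free cuts. The set of these sequents is $\Pi^0_2$-complete. One of them is unprovable in $\CLKID$, whichever inductive definitions of new predicates are admitted besides that of $N$.
\end{theorem}

\begin{proof}
If the instance at $\vec a$ is valid, then $A(\vec a)$ holds in the least model of $\Gamma(\vec a)$ over $\N$. So it is derivable by modus ponens from true arithmetic atoms and numerical instances of the clauses. Such a derivation can be found by search. It gives a chain that uses two steps for each clause, the instantiation step for $\neg A$, and a final step to $\neg\,0=0$. Lemma~\ref{lem.chain} gives the schema. The converse is soundness. In particular, the set is $\Pi^0_2$.

For a register machine $\mathcal M$, take an ordinary predicate $P_i$ for each instruction $i$. Let $\Gamma_{\mathcal M}$ contain the universal closures of
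\begin{itemize}
\item $P_j(\ldots,s(x),\ldots)\to P_i(\ldots,x,\ldots)$, if $i$ increments $x$ and goes to $j$;
\item $P_j(\ldots,0,\ldots)\to P_i(\ldots,0,\ldots)$ and $P_{j'}(\ldots,x,\ldots)\to P_i(\ldots,s(x),\ldots)$, if $i$ goes to $j$ on $x=0$ and otherwise decrements $x$ and goes to $j'$;
\item $P_i(\vec x)$, if $i$ halts.
\end{itemize}
In the least model over $\N$, the predicate $P_i$ holds of the register contents with which $\mathcal M$ halts from instruction $i$. Hence
\[
S_{\mathcal M}\ =\ \bigl(\Gamma_{\mathcal M},\,N(n)\vdash P_1(n,0,\ldots,0)\bigr)
\]
has a schema exactly if $\mathcal M$ halts on all inputs. This property is $\Pi^0_2$-complete.

The machines for which $\CLKID$ proves $S_{\mathcal M}$, over some admitted $\Phi$, form a recursively enumerable set. By soundness, all of them halt on all inputs. They cannot exhaust a $\Pi^0_2$-complete set.
\end{proof}

\section{The Ordering Example}\label{sec.order}

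We now show that $\rdef$ cannot be dropped from Theorem~\ref{thm.cyclic} or from Corollary~\ref{cor.cut}. The example says that a finite partial order has a minimal element. Its axioms are guarded by a predicate $V$. Nested induction shows that the guard holds wherever it is needed, whereas a schema can only make use of it at boundedly many places at a time.

\subsection{The Ordering Statement}

Read $M(x)$ as ``$x$ is the last point'', $U(x)$ as ``$x$ is at most the last point'', and $E(x,y)$ as ``some number less than $y$ precedes $x$ in the order $\prec$''.

\begin{definition}[ordering statement]
Let $O$ consist of the universal closures of the following formulas.
\[
\begin{array}{ll@{\qquad}ll}
(O_1)& M(x)\to U(x) & (O_7)& \neg\,x\prec x\\
(O_2)& U(sx)\to U(x) & (O_8)& x\prec y\land y\prec z\land V(x,z)\to x\prec z\\
(O_3)& V(0,0) & (O_9)& \neg E(x,0)\\
(O_4)& V(x,y)\to V(y,x) & (O_{10})& E(x,sy)\land V(x,y)\to E(x,y)\lor y\prec x\\
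(O_5)& V(x,0)\land U(sx)\to V(sx,0) & (O_{11})& M(y)\land V(x,y)\to E(x,y)\\
(O_6)& V(sx,y)\land V(x,sy)\to V(sx,sy) &&
\end{array}
\]
The \emph{ordering statement} $S_O$ is the sequent $O,\,N(n),\,M(n)\vdash$\,.
\end{definition}

\begin{proposition}\label{prop.lkid}
The sequent $S_O$ is provable in $\LKID$ with $N$ as the only inductive predicate. All its instances are valid.
\end{proposition}

\begin{proof}
We argue in $\LKID$ and write $x\in D$ for $N(x)\land U(x)$. Induction on $x$ with $(O_2)$, $(O_3)$ and $(O_5)$ gives $V(x,0)$ for all $x\in D$.

Next we prove $U(y)\to\forall x\in D\ V(x,y)$ by induction on $y$. The base case has just been shown. For the step assume $U(sy)$, so that $U(y)$ holds, and prove $U(x)\to V(x,sy)$ by induction on $x$. For $x=0$ use $V(sy,0)$ and $(O_4)$. If $U(sx)$ holds, the inner hypothesis gives $V(x,sy)$ and the outer one gives $V(sx,y)$, so $(O_6)$ applies. Thus $V$ holds on $D\times D$, and $\prec$ is a strict partial order on $D$.

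Write $z\preceq x$ for $z\prec x\lor z=x$. We prove by induction on $j$
\[
\psi(j)\colon\qquad U(j)\to\exists x\in D\ \forall z\in D\ (z\preceq x\to\neg E(z,j)).
\]
For $j=0$ take $x=0$ and use $(O_9)$. For the step assume $U(sj)$. Then $j\in D$, and $\psi(j)$ provides some $x$. If no $z\in D$ with $z\preceq x$ satisfies $E(z,sj)$, keep $x$. Otherwise $(O_{10})$ gives $j\prec z\preceq x$ for such a $z$, and we take $j$ as the new witness. Indeed, let $z'\in D$ and $z'\preceq j$. Then $z'\prec x$, so $\neg E(z',j)$. Also $j\prec z'$ is impossible. Hence $\neg E(z',sj)$ by $(O_{10})$.

Finally, $N(n)$ and $M(n)$ give $n\in D$. By $\psi(n)$, some $x\in D$ satisfies $\neg E(x,n)$, which contradicts $(O_{11})$.

A countermodel of an instance would become a standard countermodel of $S_O$ upon interpreting $N$ by $\N$, as $N$ does not occur in $O$. So all instances are valid.
\end{proof}

\subsection{Elimination of Quantifiers}

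Let $\mathcal L$ be the signature of $S_O$, including all arithmetic symbols. Let $\mathit{Nat}$ consist of the universal closures of
\begin{gather*}
p0=0,\qquad psx=x,\qquad x\ne0\to spx=x,\qquad s^ix\ne x\quad(i\ge1),\\
N(x),\qquad x\ne0\to x>0\land x\ge\bar1 .
\end{gather*}
This theory implies the axioms $\pdef$ for $N$ used in~\cite{LLM} and in Theorem~\ref{thm.cyclic}, as well as the usual successor axioms. With respect to $s$, each of its models consists of a copy of $\N$ and some copies of $\mathbb Z$.

Put $T=\mathit{Nat}\cup O$. A model of $T$ is \emph{existentially closed} if every existential formula with parameters from the model that holds in some extension satisfying $T$ already holds in the model. Since $T$ is universal, every model of $T$ has an existentially closed extension~\cite{Ho}.

\begin{lemma}\label{lem.qe}
For every $\mathcal L$-formula $F$ there is a quantifier-free formula $F^*$, without new free variables, that is equivalent to $F$ in all existentially closed models of $T$.
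\end{lemma}

\begin{proof}
Distances are measured in the graph of $s$. For a tuple $\vec a$ in a model of $T$, let $B_r(\vec a)$ be the set of elements at distance at most $r$ from $0$ or from an entry of $\vec a$. Call $(\mathfrak A,\vec a)$ and $(\mathfrak A',\vec a')$ \emph{$r$-equivalent} if some bijection $B_r(\vec a)\to B_r(\vec a')$ sends $0,\vec a$ to $0,\vec a'$ and preserves all predicates and the graph of $s$ in both directions. For tuples of a fixed length there are finitely many classes, each defined by a quantifier-free formula. Every quantifier-free formula is invariant under $r$-equivalence for some $r\ge1$.

\medskip\noindent
\emph{Claim.} Let $r\ge1$, let $g$ witness the $(3r+1)$-equivalence of $(\mathfrak A,\vec a)$ and $(\mathfrak A',\vec a')$, and let $b'\in\mathfrak A'$. Then there are a model $\mathfrak B\supseteq\mathfrak A$ of $T$ and $b\in\mathfrak B$ such that $(\mathfrak B,\vec a,b)$ and $(\mathfrak A',\vec a',b')$ are $r$-equivalent.

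\medskip
If $b'\in B_{2r+1}(\vec a')$, take $\mathfrak B=\mathfrak A$ and $b=g^{-1}(b')$. Otherwise, the elements within distance $r$ of $b'$ form a path with $2r+1$ elements that neither meets nor is adjacent to $B_r(\vec a')$. Add to $\mathfrak A$ a new copy $C$ of $\mathbb Z$, and choose $b\in C$. Let $X=B_r(\vec a)$, and let $Y$ be the interval of radius $r$ around $b$. Extend the restriction of $g$ to $X$ by mapping $Y$ onto the path around $b'$.

An atom other than an equation that has an argument in $C$ is declared true if all its arguments lie in $X\cup Y$ and its image under $g$ is true. In addition, $N(c)$, $c>0$ and $c\ge\bar1$ hold for all $c\in C$. For $c\in C$ below $Y$, the atom $U(c)$ has the same truth value as $U$ at the least element of $Y$. All other new atoms are false. The additions agree with $\mathfrak A'$ on $X\cup Y$, so $g$ witnesses the required $r$-equivalence.

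The resulting structure $\mathfrak B$ satisfies $\mathit{Nat}$. It satisfies $(O_2)$, because $U$ is downward closed on $Y$, constant from the least element of $Y$ downwards, and false above $Y$. Suppose that another axiom of $O$ fails. Then one of its variables has a value in $C$, and its premises are true; for $(O_7)$ and $(O_9)$ we regard the negated atom as the premise. We check that all its terms have values in $X\cup Y$.
\begin{itemize}
\item In $(O_1)$, $(O_4)$, $(O_7)$, $(O_9)$ and $(O_{11})$, a single premise with predicate $M$, $V$, $\prec$ or $E$ contains all the terms.
\item In $(O_6)$ and $(O_{10})$, both premises have an argument in $C$, and together they contain all the terms.
\item In $(O_8)$, any two variables occur together in a premise.
\item In $(O_5)$, the premise $V(x,0)$ gives $x\in Y$, and then $U(sx)$ gives $sx\in Y$.
\end{itemize}
Hence $g$ transfers the failure to $\mathfrak A'$, which is impossible. This proves the claim.

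\medskip
Now let $G(\vec x,y)$ be quantifier-free and invariant under $r$-equivalence. Let $G'(\vec x)$ define the union of the $(3r+1)$-equivalence classes that contain a tuple satisfying $\exists y\,G$ in some model of $T$. Then $\exists y\,G$ implies $G'$ in every model of $T$. Conversely, if $G'(\vec a)$ holds in $\mathfrak A$, the claim provides a witness for $\exists y\,G(\vec a,y)$ in an extension. If $\mathfrak A$ is existentially closed, it contains a witness itself. The lemma follows by induction on $F$.
\end{proof}

\subsection{Test Structures}

\begin{definition}[test structure]
Fix $a\ge1$. A \emph{test structure} is given by a strict linear order $\prec$ on $[0,a]$ and a function $w\colon[0,a]\to[0,a-1]$. Its domain is $\N$, the arithmetic symbols are standard, and
\[
N=\N,\quad M=\{a\},\quad U=[0,a],\quad V=[0,a]^2,\quad E=\{(x,y)\mid x\le a,\ w(x)<y\}.
\]
It is \emph{good on} a set $I\subseteq\N$ if $w(x)\prec x$ for all $x\in I$ with $x\le a$. The \emph{support} of a quantifier-free formula under an assignment is the set of values of the arguments of its atoms.
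\end{definition}

A test structure satisfies every axiom of $T$ except $(O_{10})$. A failure of $(O_{10})$ at $x,y$ requires $x\le a$, $w(x)=y$ and $y\not\prec x$. So a quantifier-free instance of an axiom of $T$ holds in every test structure that is good on its support.

\begin{lemma}\label{lem.repair}
Let $a>3K$, and let $I,J\subseteq\N$ have at most $K$ elements each. For every test structure that is good on $I$, there is one that is good on $I\cup J$ and agrees with it on all atoms with arguments in $I$.
\end{lemma}

\begin{proof}
Choose $y<a$ outside $I\cup J\cup w(I\cap[0,a])$. Move $y$ to the bottom of $\prec$, and set $w(x)=y$ for all $x\in J\setminus I$ with $x\le a$. This changes neither $w$ on $I$ nor the relative order of the elements of $I$ and their $w$-images.
\end{proof}

\subsection{The Limits of Proof Schemata}

\begin{theorem}\label{thm.lower}
Let $\pdef$ be any finite set of $\mathcal L$-sentences that follow from $\mathit{Nat}$. Then $\pdef\circ S_O$ has no proof schema, even with arbitrary cuts.
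\end{theorem}

\begin{proof}
Suppose that there is one. Interpret function symbols outside $\mathcal L$ by the constant function $0$, and predicate symbols outside $\mathcal L$ by the empty relation. Every formula of the schema then becomes an $\mathcal L$-formula. Let $F_\rho$ be the formula expressing $\Seq(\rho)$, universally closed over all free variables other than parameters. In models of $T$, the formula $F_{\rho_0}$ is equivalent to $\neg M(n)$. We take this as $F_{\rho_0}^*$, and choose the other formulas $F^*_\rho$ by Lemma~\ref{lem.qe}.

Let $\xi$ be a derivation in the definition of $\rho$, with arithmetic axioms $A_j$ and calls $\Seq(\rho_i)\theta_i$. No parameter is an eigenvariable. Hence, for any fixed values of the parameters, $F_\rho$ follows logically from the $A_j$ and the $F_{\rho_i}\theta_i$. So the quantifier-free formula
\[
\chi_\xi\colon\qquad \bigwedge_jA_j\ \land\ \bigwedge_iF^*_{\rho_i}\theta_i\ \to\ F^*_\rho
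\]
holds under all assignments in all existentially closed models of $T$. Passing to substructures, it holds in all models of $T$. By Herbrand's theorem, it follows in logic with equality from a finite set $I_\xi$ of quantifier-free instances of axioms of $T$, with terms in the parameters of $\rho$.

There are finitely many derivations $\xi$. Choose $K$ so that, for each of them, $\chi_\xi$ and $I_\xi$ together have at most $K$ argument positions of atoms. Fix $a>3K$. Call a pair $(\rho,\vec v)$ \emph{refuted} if some test structure falsifies $F^*_\rho(\vec v)$ and is good on its support. By Lemma~\ref{lem.repair} with $I=\emptyset$ and $J=\{a\}$, the pair $(\rho_0,a)$ is refuted.

Let $(\rho,\vec v)$ be refuted, and let $\xi$ be the derivation whose condition holds at $\vec v$. Apply Lemma~\ref{lem.repair}, with $I$ the support of $F^*_\rho(\vec v)$ and $J$ the joint support of $\chi_\xi(\vec v)$ and $I_\xi(\vec v)$. The new test structure still falsifies $F^*_\rho(\vec v)$. It satisfies $I_\xi(\vec v)$ and therefore $\chi_\xi(\vec v)$. It satisfies every $A_j(\vec v)$, because the condition of $\xi$ holds. Hence it falsifies some $(F^*_{\rho_i}\theta_i)(\vec v)$, and it is good on the support of that formula.

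Thus every refuted pair calls a refuted pair. The unfolding of $\rho_0$ at $a$ has an infinite branch, contrary to canonicity.
\end{proof}

\begin{corollary}\label{cor.incomparable}
Proof schemata are incomparable with $\LKID$ and with $\CLKID$, even on skolemized prenex sequents with valid instances and no function symbols other than $0,s$. Theorem~\ref{thm.cyclic} fails without $\rdef$, under either of its hypotheses.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm.horn}. The other follows from Proposition~\ref{prop.lkid} and Theorem~\ref{thm.lower}. The sequent $S_O$ satisfies both hypotheses of Theorem~\ref{thm.cyclic}.
\end{proof}

If the result of the nested induction is made an axiom, a schema exists, but it needs quantified cuts.

\begin{theorem}\label{thm.nocutelim}
Let $O^+$ be $O$ together with $\forall x\forall y\,(U(x)\land U(y)\to V(x,y))$. The skolemized prenex sequent $O^+,M(n)\vdash$ has a primitive recursive proof schema, but no proof schema with quantifier-free cuts.
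\end{theorem}

\begin{proof}
Define $\psi$ as in Proposition~\ref{prop.lkid}, with $U$ in place of $D$. The argument given there shows that the sequents
\[
n=0,\,O^+\vdash\psi(n),\qquad spn=n,\,\psi(pn),\,O^+\vdash\psi(n),\qquad \psi(n),\,O^+,\,M(n)\vdash
\]
are provable in first-order logic with equality. The first two give a schema for $O^+\vdash\psi(n)$, with the cases $n=0$ and $n>0$ and the recursive call $n\leftarrow pn$. A cut with the third gives the end-sequent.

Suppose that there is a schema with quantifier-free cuts. By Theorem~\ref{thm.width}, all instances have ground proofs with quantifier-free cuts and width at most some $k$. Consider such a proof for $a>6k$. Every quantified formula in it lies in an antecedent and is a partial instance of an axiom of $O^+$. Give all free variables the value $0$, and interpret symbols outside $\mathcal L$ as before. Test structures satisfy the additional axiom of $O^+$.

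We walk upwards from the root. We maintain a test structure that falsifies the quantifier-free part of the current sequent and is good on the support of that part. At the root, Lemma~\ref{lem.repair} provides one. At an inference, use the lemma with $K=2k$ to make the structure good also on the supports of the quantifier-free parts of the premises. The quantifier-free part of the conclusion remains false. If the inference is $\forall_l$ with a quantifier-free auxiliary formula, that formula is an instance of an axiom and is now true. Hence, for every kind of inference, the quantifier-free part of some premise is false. We eventually reach a false leaf, which is impossible.
\end{proof}

\section{Conclusion}

Proof schemata based on point transition systems prove exactly the sequents of bounded width (Theorem~\ref{thm.width}). This class includes all Horn sequents with valid instances, and so reaches beyond $\CLKID$. It omits a theorem of $\LKID$ with valid instances, and it shrinks when quantified cuts are forbidden. For skolemized prenex sequents, both defects disappear when the definitions $\rdef$ are added (Theorem~\ref{thm.complete}).

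These results bear on the question in~\cite{LLM} about recovering Herbrand information through schemata. A translation that adds only $\pdef$ does not exist in general. After adding $\rdef$, any computable family of Herbrand sequents can be recovered up to the coding of terms, whichever method produced it.

Two questions remain. We do not know which sequents have schemata when the ordering is required to be lexicographic. Also, Theorem~\ref{thm.lower} concerns the formalism as defined in~\cite{LLM}, where the laws of $<$ are available for parameter terms only. It would be interesting to know whether some theorem of $\LKID$ with valid instances still lacks a schema when quantified order axioms are added.

\end{document}
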